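# Hardness of Relocating and Reconfiguring Robot Swarms with Uniform Control on Boards without Obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

Unit square tiles with distinct labels lie on a grid. A global signal moves every tile one cell in a chosen direction, unless a wall or other tiles stop it. *Relocation* asks whether a given tile can be brought to a given cell, and *reconfiguration* asks whether all tiles can be brought to prescribed cells. We study both problems on a square board with no blocked cells. We prove that relocation is NP-complete with three directions and NP-hard with four. On such boards it was known to be hard with two directions. We also prove that reconfiguration is NP-complete with two orthogonal directions or with three directions, and NP-hard with four. The same reduction shows that it is NP-hard to decide whether line pushes can turn one arrangement of distinctly labeled tokens into another.

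## 1 Introduction

Very small robots are often steered by a single external field, so that all of them receive the same command. In the tilt model of Becker et al. [1] the robots are tiles on a grid with blocked cells, and each command slides them as far as they can go. In the single-step model [2], which we use here, each command moves them by at most one cell. The basic questions are whether one tile can be delivered to a target (*relocation*) and whether the whole swarm can (*reconfiguration*).

Hardness proofs usually encode a formula or a machine in the blocked cells. We remove all of them and keep only the four outer walls. With two directions, tiles jammed into a corner never move again and can serve as obstacles. A third direction can release those tiles, so hardness for two directions does not by itself give hardness for three or four.

### 1.1 Previous Work

With maximal tilts both problems are PSPACE-complete [3], and reconfiguration remains so on boards without holes [9]. For single steps, Caballero, Cantu, Gomez, Luchsinger, Schweller and Wylie [4] ordered boards by geometry: connected, simple, monotone, convex and rectangular. They proved relocation NP-complete on monotone boards with two or three directions, and reconfiguration NP-complete on connected boards with two directions. They proposed both problems on rectangular boards as future work. The same authors later proved that relocation is PSPACE-complete with obstacles and four directions [5], and NP-complete on an obstacle-free square with two directions [6].

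Steps in an empty rectangle correspond to the *line pushes* of Akitaya, Aloupis, Löffler and Rounds [7], who showed that pushing *identical* tokens into a prescribed box is NP-hard. That result does not cover distinct labels, where the input must name the final cell of each tile. Akitaya, Löffler and Viglietta [8] characterized reachability between labeled configurations that are already compact, and left general labeled configurations as their Open Problem 3.

### 1.2 Our Contributions

We prove the results in Table 1. Together with [6], they show that both problems are NP-hard on obstacle-free squares for every set of directions that contains two orthogonal ones.

| Problem | Directions | Geometry | Result | Theorem |
|---|---|---|---|---|
| Relocation | 3 | Square | NP-complete | 4.5 |
| Relocation | 4 | Square | NP-hard | 4.5 |
| Reconfiguration | 2, 3 | Square | NP-complete | 5.4 |
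| Reconfiguration | 4 | Square | NP-hard | 5.4 |

*Table 1. No cell is blocked, labels are distinct, and "2" means two orthogonal directions.*

Several ingredients have precedents. Encoding a truth value by the order of two orthogonal steps comes from [4], and using jammed tiles as walls is in the spirit of [6]. Section 4 tracks empty cells, as the dual puzzle of [8] does, and traps a tile by a variant of the unmovable core of [8]. Section 5 tests a constraint by multiplying permutations, as in a permutation branching program [11].

## 2 Preliminaries

**Board and configurations.** Intervals are intervals of integers. A *board* is $[1,w]\times[1,h]$, with $(1,1)$ at the southwest corner. A *configuration* places distinctly labeled tiles on distinct cells. From now on a *hole* is an empty cell, and a row or column without holes is *full*.

**Step.** A tile is *$W$-blocked* if its row has no hole west of it. A $W$ step moves all other tiles one cell west. Steps $E$, $S$ and $N$ are defined in the same way. We write step sequences as words, read from left to right.

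After a $W$ step, $(x,y)$ is occupied exactly if, before the step, either $(x+1,y)$ or all of $(1,y),\dots,(x,y)$ were occupied. This gives three facts, which we use in all four directions.

- **(F1)** In each row that is not full, a $W$ step deletes the westmost hole, shifts the other holes west by one, and creates a hole in the eastmost cell.
- **(F2)** If $(x+1,y)$ is occupied before a $W$ step and $x\ge1$, then $(x,y)$ is occupied after it.
- **(F3)** If the occupied columns of one row include those of another, this remains true after a $W$ step.

### 2.1 Problem Definitions

The set of allowed directions is fixed, and the board is given cell by cell.

**Relocation.** The input is a configuration, a tile $t$ and a cell $b$. Does some word in the allowed directions put $t$ on $b$?

**Reconfiguration.** The input is two configurations of the same tiles. Does some word in the allowed directions turn the first into the second?

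## 3 NP-Membership with Limited Directions

The following is due to Caballero et al. [4]. We include a short proof for our boards.

**Theorem 3.1.** *With at most three directions, relocation and reconfiguration on rectangular boards are in NP.*

*Proof.* Assume that $N$ is not allowed, and take a shortest solution. Each $S$ step lowers a tile, so there are at most $wh^2$ of them.

Consider a maximal horizontal segment of the word. Each run of equal letters has length at most $w$. In a row with $k$ holes, the number $g$ of holes west of a tile becomes $\max(g-1,0)$ under $W$ and $\min(g+1,k)$ under $E$. Hence $W^rE^rW^r$ acts as $W^r$, and $E^rW^rE^r$ acts as $E^r$. So no interior run is at most as long as both its neighbors. The run lengths therefore strictly increase and then strictly decrease, with at most one tie at the top. The segment thus has length at most $2w^2$. ∎

## 4 Relocation with Three or Four Directions

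We place $t$ in the middle of an almost full board, inside a thick band of rows with equal numbers of tiles. To reach its target, $t$ must get rid of one of the tiles on its west. This becomes possible if a distant *check row* acquires more tiles than the band rows, and that requires a satisfying assignment.

### 4.1 Relocation Preliminaries

We reduce from Monotone SAT, in which each clause has only positive or only negative literals. This problem is NP-complete [10, LO2]. Let $\varphi$ have variables $v_1,\dots,v_n$, and put $L=n+1$.

**Peeling.** Let $H$ be a finite set of grid points. A *$W$ peel* deletes the westmost remaining point of every row. An *$E$ peel* deletes the eastmost one, and an *$S$ peel* deletes the lowest remaining point of every column. Points never move.

### 4.2 Board

From bottom to top, the rows are:

1. $L$ *floor rows*;
2. $M$ *band rows*;
3. the *gadget rows*, $L$ for each positive clause and one for each negative clause;
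4. the *check row*;
5. $L$ *ceiling rows*.

From west to east, the columns are:

1. $L$ *west columns*;
2. the *gadget columns*, one for each positive clause and $L$ for each negative clause;
3. the *private columns*, $L$ for each band row;
4. $Q$ *slab columns*;
5. $L$ *east columns*.

Let $\rho$ be the number of rows outside the band, and set $M=\rho+3$. Then let $\kappa$ be the number of columns outside the slab, and set $Q=\kappa+L+1$. Thus $h=2\rho+3$ and $w=2\kappa+L+1$, both polynomial in the size of $\varphi$. Write $c_\gamma$ for the eastmost gadget column of clause $\gamma$.

A row has *delay $d$* if it has holes in exactly the first $d$ west columns. A column has *delay $d$* if it has holes in exactly the first $d$ floor rows. These holes are its *delay points*. The set $H$ of initial holes is as follows, and every other cell holds a tile.

- **Frame.** Floor rows have holes in all west and east columns. Ceiling rows have holes in all west, gadget and east columns. Gadget rows have holes in all east columns.
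- **Band.** Each band row has a hole in each of its own $L$ private columns. Private columns have delay $L$.
- **Check row.** It has delay $n$ and a hole $o_\gamma$ in each column $c_\gamma$.
- **Positive clause $\gamma$.** Column $c_\gamma$ has delay $0$. It has holes $z_1,\dots,z_L$, from bottom to top, in the gadget rows of $\gamma$. The row of $z_k$ has delay $k-1$ if $k\le n$ and $v_k\in\gamma$, and delay $L$ otherwise.
- **Negative clause $\gamma$.** Its gadget row has delay $0$. It has holes $z_1,\dots,z_L$, from west to east, in the gadget columns of $\gamma$. For $k\le n$, the column of $z_k$ has delay $k-1$ if $\neg v_k\in\gamma$, and delay $L$ otherwise. The column $c_\gamma$ of $z_L$ has delay $n$.

For either kind of clause, exactly $L$ points of $H$ lie below $o_\gamma$ in its column.

Let $y_0=\rho+2$ be the middle row. The tile $t$ starts at $(\kappa+L+1,y_0)$, which is in both the band and the slab. It has exactly $\kappa$ tiles on each side in its row. Its target is $b=(\kappa,y_0)$.

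### 4.3 Reduction

Call a word *admissible* if it consists of $\alpha$ letters $W$, $\beta$ letters $E$ and $\sigma$ letters $S$, where $\alpha+\beta\le n$ and $\sigma\le L$. Its *window* is
$$\Omega=[1+\alpha,\,w-\beta]\times[1+\sigma,\,h].$$
The $k$-th $W$ peel deletes whatever is left of column $k$, and similarly for $E$ and $S$. So every point that survives the word lies in $\Omega$.

**Lemma 4.1.** *Peel $H$ by an admissible word.*

*(a) Delay points of the check row are deleted only by horizontal peels.*

*(b) In a gadget row, the $k$-th delay point survives until the $k$-th $W$, and $E$ deletes only points of east columns. In a gadget or private column, the $k$-th delay point survives until the $k$-th $S$.*

*(c) At the end, each band row has exactly $L-\alpha-\beta$ points, the check row has at least $n-\alpha-\beta$, and every other row of $\Omega$ has at least one. If $\sigma<L$, every column of $\Omega$ outside the slab has at least one.*

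*Proof.* Call a point a *corner point* if it lies in a floor row and in a west or east column. By induction, the surviving corner points are exactly those in the current window. Indeed, the $k$-th $S$ finds a point of row $k$ in every west or east column of the window. The $k$-th $W$ finds a point of column $k$ in every floor row of the window, and symmetrically for $E$.

It follows that $S$ deletes only corner points from the west and east columns, and horizontal peels delete only corner points from the floor rows. This gives (a) and the statement about columns in (b).

The $L$ east points of a gadget or ceiling row can be deleted only horizontally, and there are fewer than $L$ horizontal peels. So one of them always survives, and $E$ deletes nothing else in that row. This completes (b).

Private columns have delay $L$, so $S$ never deletes a band point. Each floor row of $\Omega$ keeps a corner point. With (a) and the surviving east points, this gives the row counts in (c).

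Finally, let $\sigma<L$. Each west, east or private column of $\Omega$ keeps its point in row $L$. A ceiling row always keeps both a west and an east point. Hence the $L$ ceiling points of a gadget column are deleted only by $S$, and one of them survives. ∎

**Lemma 4.2.** *If an admissible word deletes every point of the check row, then $\varphi$ is satisfiable. Conversely, given a satisfying assignment, let $u_k=WS$ if $v_k$ is true and $u_k=SW$ otherwise. Then $u=u_1\cdots u_nS$ deletes every point of the check row.*

*Proof.* Suppose that the check row is emptied. By Lemma 4.1(a), its delay points use up all $n$ horizontal peels, so each $o_\gamma$ is deleted by an $S$. There are $L$ points below $o_\gamma$ and at most $L$ peels $S$. Hence one of those points is deleted horizontally. By Lemma 4.1(b), it is a point $z_k$ and is deleted by a $W$.

Declare $v_k$ true if fewer than $k$ letters $S$ precede the $k$-th $W$, and false otherwise.

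Let $\gamma$ be positive, with $z_k$ deleted by a $W$. Its row cannot have delay $L$, so $v_k\in\gamma$ and the peel is the $k$-th $W$. As the $k$-th lowest point of its column, $z_k$ cannot survive $k$ peels $S$. Thus $v_k$ is true.

Let $\gamma$ be negative. Then $z_L$ is deleted by one of at most $n$ peels $W$, so some $z_k$ with $k\le n$ is deleted by an $S$. Its column cannot have delay $L$, so $\neg v_k\in\gamma$ and the peel is the $k$-th $S$. As the $k$-th point of its row, $z_k$ cannot survive $k$ peels $W$. Thus $v_k$ is false. Every clause is therefore satisfied.

For the converse, the $n$ letters $W$ of $u$ delete the delay points of the check row. It suffices to show that, for each $\gamma$, some $W$ deletes a point below $o_\gamma$. The $L$ letters $S$ then delete $o_\gamma$.

Let $\gamma$ be positive, with $v_k\in\gamma$ true. Exactly $k-1$ letters $S$ precede the $k$-th $W$. Either an earlier $W$ has deleted some $z_j$, or $z_k$ is still present and the $k$-th $W$ deletes it.

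Let $\gamma$ be negative, with $\neg v_k\in\gamma$ true. The same argument with rows and columns exchanged shows that one of the first $k$ letters $S$ deletes some $z_j$. The delay of $c_\gamma$ protects $z_L$ from every $S$ but the last, so $j\le n$. At most $n-1$ points west of $z_L$ are then left for the $n$ letters $W$, and one of these letters deletes $z_L$. ∎

We now relate peels to steps. During a step sequence, let $i=\#W-\#E$ and $j=\#S-\#N$. The cell $(x,y)$ has *moving coordinates* $(x+i,y+j)$. Names such as "band row" and "slab column" now refer to moving coordinates. By (F1), holes that a step does not delete keep their moving coordinates.

A step is a *record* if it gives $i$ or $j$ a value that it has not had before. The records form the *record word*. If that word is admissible, then $-\beta\le i\le\alpha$ and $0\le j\le\sigma$, so its window lies on the board.

**Lemma 4.3.** *Suppose that a step sequence has an admissible record word. In moving coordinates, the resulting holes are the points of $H$ that survive the record word, together with all cells that lie neither in $\Omega$ nor in a slab column.*

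*Proof.* We use induction. Consider a $W$ step. If it is not a record, the westmost column of the board is outside $\Omega$ and is empty. The step deletes exactly the holes of this column, which leaves the board, and adds an empty column on the east.

If the step is a record, the westmost column of the board is the first column of $\Omega$. Rows outside $\Omega$ lose their hole in this column. Before the step $\alpha+\beta<n$, so every row of $\Omega$ has a surviving point by Lemma 4.1(c). The westmost hole of such a row is its westmost point. The step therefore performs a $W$ peel and again adds an empty column. The case of $E$ is symmetric.

A vertical step leaves the slab columns full, and the same argument applies to the other columns. No $N$ step is a record. Before a record $S$ we have $\sigma<L$, so each of these columns that meets $\Omega$ has a surviving point. ∎

Call a row *saturated* if it has a tile in every nonempty column.

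**Lemma 4.4.** *Let $\varphi$ be unsatisfiable. After any step sequence whose record word is not admissible, the middle row of the board is saturated.*

*Proof.* Consider the first step that makes the record word inadmissible. Lemma 4.3 describes the configuration just before it. There are three cases.

1. *The step is a record $N$.* Just before it, $j=0$. Every surviving band point is the highest hole of its column, so the step deletes them all.
2. *The step is the $(L+1)$-th record $S$.* Just before it, $j=L$ and the floor rows are off the board. Every surviving band point is the lowest hole of its column, so the step deletes them all. One band row leaves the board.
3. *The step is the $(n+1)$-th horizontal record.* The check row has a point by Lemma 4.2, so every row of $\Omega$ has one. The argument of Lemma 4.3 therefore applies to this step too. It deletes the one remaining point of each band row, and the window loses a column.

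In each case at least $M-1$ consecutive rows are now occupied across the window, and all columns outside the window are empty. These rows are saturated.

A block of $M-1$ consecutive saturated rows exists from then on. Horizontal steps preserve it by (F3). A vertical step does not change which columns are nonempty. It leaves the block in place if the block rests against the wall in that direction, and otherwise shifts it by (F2). Since $M-1=\rho+2$ and $h=2\rho+3$, the block always contains the middle row. ∎

### 4.4 Theorem

**Theorem 4.5.** *Relocation on a square board without blocked cells is NP-complete for any three directions, and NP-hard for four directions.*

*Proof.* We first work on the $w\times h$ board. We show that $W,S,E$ suffice to bring $t$ to $b$ if $\varphi$ is satisfiable, and that all four directions fail otherwise. Explicit positions below are in board coordinates.

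**Satisfiable formulas.** Apply the word $u$ of Lemma 4.2, all of whose steps are records. By Lemmas 4.1–4.3, all tiles now lie in the first $w-n=2\kappa+2$ columns. The check row fills these columns, and every other row has a hole among them. The band occupies rows $1,\dots,M$, and each band row has exactly one hole in these columns. The tile $t$ has moved west with the slab to $(\kappa+2,y_0)$, and the hole of its row is west of it. Continue as follows.

1. Apply $W$. The band becomes the solid rectangle $[1,2\kappa+1]\times[1,M]$, with $t$ in column $\kappa+1$. Only one tile remains in column $2\kappa+2$, namely the last tile of the check row. It lies above the band.
2. Apply $S$ until that tile is in row $y_0$. The rectangle does not move.
3. Apply $E^L$. Row $y_0$ now occupies columns $[L,w]$, and the other rows among $1,\dots,M$ occupy $[L+1,w]$.
4. Apply $S$. The tile at $(L,y_0)$ drops. Since $1<y_0<M$, no other tile enters or leaves row $y_0$. Now $t$ has only $\kappa-1$ tiles on its west.
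5. Apply $W^L$. This brings $t$ to $(\kappa,y_0)=b$.

**Unsatisfiable formulas.** We claim that $t$ always lies in row $y_0$ with at least $\kappa$ tiles on each side. Then it never enters column $\kappa$. Horizontal steps preserve the claim, so consider a vertical step.

The board always has $Q$ consecutive full columns, because a horizontal step either shifts such a block or leaves it against a wall. Any such block contains the columns $[\kappa+1,w-\kappa]$. Hence $t$ is in a full column, and the vertical step does not move it.

Suppose that the record word is admissible after the step. By Lemmas 4.1(c) and 4.3, only slab columns are full, so $t$ is in the slab. Both before and after the step, row $y_0$ is a band row. Both times it fills the columns of $\Omega$ except for $L-\alpha-\beta$ holes west of the slab. The two tile counts are therefore unchanged.

Otherwise, row $y_0$ is saturated after the step, by Lemma 4.4. A vertical step empties no column, so every cell of row $y_0$ that was occupied is still occupied. This proves the claim.

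**Square boards.** We have $w>h$, so add $w-h$ empty rows on top. At all times every tile lies within $h$ consecutive rows, and some column has a tile in each of them. Horizontal steps act as before. A vertical step either translates everything or acts exactly as on the $w\times h$ board. So every reachable configuration is a vertical translate of one that was reachable before. The solution above uses no $N$ and still works.

Rotating the board handles the other sets of three directions, and Theorem 3.1 gives membership in NP for them. ∎

## 5 Reconfiguration with Two, Three or Four Directions

With distinct labels, the final configuration tends to record the order of the steps. A reduction must nevertheless write down the target without knowing a satisfying assignment. We arrange that each of three choices applies the same 3-cycle to the same three tiles. The outcome then depends only on how many of the three choices were made, modulo 3.

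### 5.1 Gadget Construction

We reduce from Positive 1-in-3 SAT, which is NP-complete [10, LO4]. Each clause consists of three distinct variables from $v_1,\dots,v_n$, and exactly one of them must be true.

A *gadget* is a start and a target configuration in the quadrant $x,y\ge1$. It *accepts* a word over $\{S,W\}$ if the word turns the start into the target.

**Rounds.** Put
$$\lambda=200(n+1),\qquad B=3\lambda(n+2),\qquad T=B+\lambda.$$
The intended words consist of *rounds* $0,\dots,T-1$, each equal to $WS$ or $SW$. A round equal to $SW$ is *flipped*. *Time $s$* is the moment just before round $s$.

The *early* rounds are $a_k=3\lambda(k+1)$ for $0\le k\le n$. The *late* rounds $b_0,b_1,b'_1,\dots,b_n,b'_n$ are $B,B+100,\dots,B+200n$. All early and late rounds except $a_0$ and $b_0$ are *free*. A word of $T$ rounds is *regular* if it flips only free rounds.

Form the triples
$$\{a_0,b_k,b'_k\}\quad\text{and}\quad\{a_k,b_0,b'_k\}\qquad(1\le k\le n),$$
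and a triple $\{a_j,b_k,b_l\}$ for each clause $\{v_j,v_k,v_l\}$. Suppose that a regular word flips exactly one round of each triple. The first two families force $a_k$ and $b_k$ to agree with each other and to disagree with $b'_k$. Reading "flipped" as "true", we obtain:

> (∗) The formula has a solution if and only if some regular word flips exactly one round of every triple.

**Order Gadget.** For $1\le i,j\le T$, place one tile at $(i+1,1)$ and another at $(1,j+1)$. Apply a word with $T$ letters of each kind. If the $i$-th $W$ precedes the $j$-th $S$, the tiles end at $(1,1)$ and $(1,2)$, respectively. Otherwise they end at $(2,1)$ and $(1,1)$. The target can thus demand either order.

For each $i<T$ we demand that the $i$-th $W$ precede the $(i+1)$-th $S$, and that the $i$-th $S$ precede the $(i+1)$-th $W$. Whenever round $i-1$ is not free, we also demand that the $i$-th $W$ precede the $i$-th $S$. A word with $T$ letters of each kind is accepted by all these gadgets exactly if it is regular.

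**Triple Gadget.** Each triple consists of an early round $\tau_1$ and late rounds $\tau_2<\tau_3$. Define the following numbers.

| $k$ | $p_k$ | $q_k$ | $X_k=p_k+\tau_k$ | $Y_k=q_k+\tau_k$ |
|---|---|---|---|---|
| 1 | $2\lambda$ | $\tau_3-\tau_1-2\lambda+38$ | $\tau_1+2\lambda$ | $\tau_3-2\lambda+38$ |
| 2 | $60$ | $\tau_3-\tau_2-21$ | $\tau_2+60$ | $\tau_3-21$ |
| 3 | $20$ | $20$ | $\tau_3+20$ | $\tau_3+20$ |

From one line to the next, $p_k$ and $q_k$ decrease by at least $40$, and $X_k$ and $Y_k$ increase by at least $40$. Moreover,
$$\tau_{k+1}-\tau_k=(p_k-p_{k+1})+(q_k-q_{k+1})+1\qquad(k=1,2).\tag{1}$$
The start configuration consists of three *rods* $[1,p_k]\times\{Y_k\}$ and three *pillars* $\{X_k\}\times[1,q_k]$. They are disjoint because $X_1>p_1$. Rod $k$ will meet pillar $k$ at time $\tau_k$. The *$k$-th site* is the ordered triple of cells
$$(p_k,q_k),\quad(p_k-1,q_k),\quad(p_k,q_k-1).$$

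Let $R_s$ be the configuration after $(WS)^s$. Let $t_1,t_2,t_3$ be the tiles on the first site in $R_{\tau_1}$; these cells are occupied by Lemma 5.1 below. Let $\pi$ be the relabeling that puts $t_1$ in the place of $t_2$, $t_2$ in the place of $t_3$, and $t_3$ in the place of $t_1$. The target is $\pi(R_T)$, which can be computed by simulation in polynomial time.

### 5.2 Gadget Functionality

Fix a triple gadget. After $i$ steps $W$ and $j$ steps $S$, in any order, put
$$\xi_l=\max(X_l-i,\,l),\qquad \eta_k=\max(Y_k-j,\,k).$$
From now on, *rod $k$* is the maximal run of tiles in row $\eta_k$ that starts at the west wall. *Pillar $l$* is the maximal run in column $\xi_l$ that starts at the south wall. Rod $k$ is *settled* if $\eta_k=k$, and pillar $l$ is *settled* if $\xi_l=l$.

**Lemma 5.1.** *Every tile lies on a rod or a pillar. Rod $k$ has length in $[p_k,p_k+3]$, pillar $l$ has height in $[q_l,q_l+3]$, and neither ever shrinks. A tile is $W$-blocked exactly if it is on a rod or a settled pillar. It is $S$-blocked exactly if it is on a pillar or a settled rod.*

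*Proof.* We first derive the description of blocked tiles from the other statements. If pillar $l$ is settled, then pillars $1,\dots,l$ stand in columns $1,\dots,l$ with decreasing heights, so their tiles are $W$-blocked. In the row of a rod, exactly the tiles of the rod are $W$-blocked. In any other row, a tile of an unsettled pillar $l$ has at most $l-1$ tiles and at least $l$ cells on its west, so it is not $W$-blocked. The case of $S$ is symmetric.

For the other statements we use induction. Writing $\bar p_k$ for the length of rod $k$, we maintain
$$\bar p_k\le p_k+\#\{l:\xi_l\le\bar p_k\},$$
and the symmetric inequality for pillars.

A $W$ step fixes the rods and the settled pillars. Every other tile is on an unsettled pillar and moves west. By (F2), the whole shifted copy of that pillar is occupied afterwards. So the old rods, the settled pillars and the shifted pillars cover exactly the occupied cells. They satisfy the inequalities, since no $\xi_l$ increases.

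Now extend these runs until they are maximal. Each cell added to a rod belongs to a pillar, so it raises both sides of the rod's inequality by one. The same holds for cells added to a pillar. An $S$ step is symmetric. ∎

**Lemma 5.2.** *Let $s$ be an early or late round, and consider any configuration reached at time $s$. If $s\notin\{\tau_1,\tau_2,\tau_3\}$, then $WS$ and $SW$ have the same effect on every tile. If $s=\tau_k$, they differ only on the tiles of the $k$-th site. With $(p,q)=(p_k,q_k)$, these move as follows.*

| Start | After $WS$ | After $SW$ |
|---|---|---|
| $(p,q)$ | $(p,q-1)$ | $(p-1,q)$ |
| $(p-1,q)$ | $(p-1,q)$ | $(p-1,q-1)$ |
| $(p,q-1)$ | $(p-1,q-1)$ | $(p,q-1)$ |

*Proof.* Every $X_l$ and $Y_k$ differs from $s$ by at least $20$. For $X_1$ the difference is at least $\lambda$. For the others, reduce modulo $100$ and note that $100$ divides $s$. So unsettled rods have $\eta_k\ge20$ and unsettled pillars have $\xi_l\ge20$. In particular, a $W$ step leaves the columns of settled pillars unchanged, and an $S$ step leaves the rows of settled rods unchanged.

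Tiles on settled rods or pillars do not move. Take any other tile on a rod $k$. Suppose that it is not on an unsettled pillar, either now or after a $W$ step. Then by Lemma 5.1 both orders move it one cell south. Otherwise it meets some unsettled pillar $l$, which requires $\xi_l-1\le p_k+3$, that is, $s\ge X_l-p_k-4$.

Symmetrically, both orders move any other tile of pillar $l$ one cell west, unless it is on an unsettled rod $k$ now or after an $S$ step. That requires $s\ge Y_k-q_l-4$.

By (1), the numbers $X_l-p_k$ and $Y_k-q_l$ differ by at most $2$. So in either exceptional case $s$ lies in
$$I_{kl}=[X_l-p_k-10,\ \min(X_l,Y_k)].$$
Substituting the parameters gives
$$\begin{aligned}
I_{11}&\subseteq[\tau_1-10,\tau_1+2\lambda], & I_{21},I_{31}&\subseteq[\tau_1+2\lambda-70,\tau_1+2\lambda],\\
I_{22}&\subseteq[\tau_2-10,\tau_2+60], & I_{32}&\subseteq[\tau_2+30,\tau_2+60],\\
I_{33}&\subseteq[\tau_3-10,\tau_3+20], & I_{23}&\subseteq[\tau_3-50,\tau_3-21],\\
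&& I_{12},I_{13}&\subseteq[B-2\lambda,B-\lambda].
\end{aligned}$$
The early rounds are $3\lambda$ apart and end at $B-3\lambda$. The late rounds are $100$ apart and begin at $B$. Hence $s\in I_{kl}$ forces $k=l$ and $s=\tau_k$.

At that time $(\xi_k,\eta_k)=(p,q)$, so the exceptional tiles are those on the $k$-th site. Under $WS$, the first step fixes the two tiles in row $q$ and moves the third west. The pillar is then in column $p-1$, so the second step moves only the tile at $(p,q)$ among the three. The order $SW$ is symmetric. ∎

**Lemma 5.3.** *A triple gadget accepts a regular word exactly if the word flips one of $\tau_1,\tau_2,\tau_3$ and not the other two.*

*Proof.* We first show that in each $R_{\tau_k}$ the tiles $t_1,t_2,t_3$ occupy the $k$-th site, in this order. Assume this for some $k\le2$. Write
$$(p,q)=(p_k,q_k),\quad(p',q')=(p_{k+1},q_{k+1}),\quad \Delta_p=p-p',\quad\Delta_q=q-q'.$$
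Measure time $d$ from $\tau_k$. By (1), $\tau_{k+1}$ corresponds to $d=\Delta_p+\Delta_q+1$. Until they settle, pillars $k$ and $k+1$ are in columns $p-d$ and $p+\Delta_q+1-d$. Rods $k$ and $k+1$ are in rows $q-d$ and $q+\Delta_p+1-d$.

By Lemma 5.1, in rounds $WS$ a tile travels south with a rod until a pillar arrives at its cell. It then travels west with that pillar until a rod arrives at its cell, and so on. This gives the following routes.

- Tile $t_1$ travels south on rod $k$ and is at $(p,q')$ when $d=\Delta_q$. In the next round pillar $k+1$ arrives and holds it in place. It then travels west for $\Delta_p$ rounds, to $(p',q')$.
- Tile $t_2$ is at $(p-1,q)$ when $d=1$. It travels west on pillar $k$ and is at $(p'-1,q)$ when $d=\Delta_p+1$, just as rod $k+1$ arrives. It then travels south for $\Delta_q$ rounds, to $(p'-1,q')$.
- Tile $t_3$ is at $(p-1,q-1)$ when $d=1$. It travels south on rod $k$ and is at $(p-1,q'-1)$ when $d=\Delta_q+1$. In the next round pillar $k+1$ arrives and holds it in place. It then travels west for $\Delta_p-1$ rounds, to $(p',q'-1)$.

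The transfers take place because rod $k+1$ has length at least $p'$ and pillar $k+1$ has height at least $q'$. Nothing else interferes. The tiles keep both coordinates at least $19$, and they stay between pillars $k,k+1$ and between rods $k,k+1$. All three routes end at time $\tau_{k+1}$, as required.

By Lemma 5.2, the round $SW$ therefore takes $R_s$ to $\pi(R_{s+1})$ if $s\in\{\tau_1,\tau_2,\tau_3\}$, and to $R_{s+1}$ for every other free round $s$. Steps commute with relabeling. So a regular word that flips $f$ rounds of the triple ends in $\pi^f(R_T)$. Since $0\le f\le3$, this equals $\pi(R_T)$ exactly when $f=1$. ∎

### 5.3 Formal Proof

**Theorem 5.4.** *Reconfiguration of distinctly labeled tiles on a square board without blocked cells is NP-complete for any two orthogonal directions and for any three directions. It is NP-hard for four directions.*

*Proof.* By symmetry, assume that $S$ and $W$ are allowed. Let $G_1,\dots,G_g$ be all the order and triple gadgets. Choose a polynomially bounded $D$ such that each fits in $[1,D]^2$.

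Let *block $(a,c)$* be $[aD+1,(a+1)D]\times[cD+1,(c+1)D]$. Fill all blocks with $a,c\ge0$ and $a+c\le g$ with tiles, forming a staircase. Put the start of $G_r$ in block $(r,g+1-r)$. Under $S$ and $W$ the staircase never moves, and it fills every cell due west or due south of a gadget's block. Each gadget therefore evolves as in its own quadrant.

All these tiles lie in $[1,U]^2$, where $U=(g+1)D$. Put $K=T+2$. Add an *inner guard* tile at $(U+K,U+K)$ and an *outer guard* at $(U+2K,U+2K)$. The board is $[1,U+2K]^2$. In the target, the staircase is unchanged, every gadget is in its target, and both guards are shifted by $(-T,-T)$. The construction takes polynomial time.

If the formula has a solution, the regular word from (∗) reaches the target by Lemma 5.3.

Conversely, suppose that a word in all four directions reaches the target. Call a step a *push* if some tile is blocked in it. Every other step is a translation. No step increases the width or the height of the bounding box of the tiles.

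A push changes the relative position of two tiles by at most one cell along its axis. So as long as there have been at most $T+1$ pushes along each axis, the inner guard is strictly north and east of all non-guards, and the outer guard is strictly north and east of the inner one. During this period a $W$ or $S$ push moves both guards, while an $E$ or $N$ push blocks the outer guard and no other tile. Each push therefore shrinks the bounding box by exactly one along its axis.

The bounding box of the target is smaller than the initial one by exactly $T$ along each axis. So neither push count can reach $T+1$, and both end at $T$. An $E$ or $N$ push would bring the guards closer, and no other step changes their relative position. Since their relative position in the target is the initial one, all pushes are $W$ or $S$.

Up to translation, the effect of a push does not depend on where the configuration lies. Delete all translations from the word. We obtain a word with $T$ letters $W$ and $T$ letters $S$, each of which is still a push because a tile stays at $(1,1)$. This word leads to a translate of the target. Both bounding boxes have southwest corner $(1,1)$, so it leads to the target itself.

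Every gadget thus accepts the word. The order gadgets make it regular, and by Lemma 5.3 it flips exactly one round of each triple. By (∗), the formula has a solution. Theorem 3.1 gives membership in NP for two and three directions. ∎

A line push in the sense of [7, 8] is exactly a push as defined above, with configurations identified up to translation. The same proof therefore gives a lower bound for Open Problem 3 of [8].

**Corollary 5.5.** *It is NP-hard to decide whether line pushes can transform one configuration of distinctly labeled tokens into another.*

## 6 Conclusion and Future Work

Four walls are enough to make single-step relocation and labeled reconfiguration NP-hard whenever two orthogonal directions are available; the case of relocation with two directions is from [6]. With at most three directions the problems are NP-complete. For four directions we have proved hardness only.

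Both reductions use large solid regions of tiles and boards that grow in both dimensions. It would be interesting to know whether hardness persists on boards of constant height, or when no two tiles initially share a row or a column.
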